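\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Prob}{\mathcal{P}(\mathbb{R}^d)}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Stochastic optimal transport and the necessity of convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine for which costs a stochastic optimal transportation problem for a Brownian motion with drift can always be solved by a feedback control.
For bounded controls and a Borel cost $L(t,x;u)$, feedback controls give the optimal value for all terminal marginals if and only if $L$ is convex in $u$ for almost every $(t,x)$.
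Thus Filippov's classical sufficient condition is necessary.
For a continuous superlinear cost $L(u)$, the existence of a minimizer always implies that of a Markovian minimizer if and only if $L$ is convex.
Both results hold in every dimension and for every initial marginal.
They come from a rigidity theorem: any drift with values in a compact convex set can be changed, on a set of arbitrarily small expected occupation time, so that no other such drift produces the same terminal marginal.
The proof combines a Carleman estimate, a Runge approximation for the Hamilton-Jacobi-Bellman equation, and Baire's theorem.
We also show what remains true without convexity.
For finite costs of power growth the feedback problem has the same value as the relaxed one, and the bang-bang principle holds for targets that are reached by interior controls.
\end{abstract}

\section{Introduction}

A stochastic optimal transportation problem (SOTP) asks for the cheapest drift that steers a Brownian particle from one probability distribution to another.

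We study whether this drift can be chosen to be a function of the present time and position. We first fix the setting, which is that of T. Mikami \cite{M21} with the identity as the diffusion matrix.
Write $\D:=(0,1)\times\R^d$. The set $\Prob$ of Borel probability measures on $\R^d$ carries the weak topology, and $P^Y$ is the law of a random variable $Y$.
By $X\in\A$ we mean that, on some filtered probability space with a $d$-dimensional Brownian motion $W_X$,
\begin{equation}
X(t)=X(0)+\int_0^t\beta_X(s,X)ds+W_X(t),\quad 0\le t\le 1,
\end{equation}
where $\beta_X$ is a Borel nonanticipative functional and $E[\int_0^1|\beta_X(t,X)|dt]<\infty$. Put
\begin{equation}
b_X(t,x):=E[\beta_X(t,X)\,|\,(t,X(t)=x)].
\end{equation}
We call $X$ \emph{Markovian} if its drift is a feedback, that is, if $\beta_X(t,X)=b_X(t,X(t))$, $dtdP$-a.e.
For $\{Q_t\}_{0\le t\le1}\subset\Prob$, we write $b\in{\bf A}(\{Q_t\})$ if $b\in L^1(dtQ_t(dx);\R^d)$ and if, for $f\in C_b^{1,2}([0,1]\times\R^d)$ and $t\in[0,1]$,
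\begin{equation}\label{FP}
\int f(t,\cdot)dQ_t-\int f(0,\cdot)dQ_0=\int_0^tds\int\Bigl(\partial_sf+\frac12\Delta f+\langle b,D_xf\rangle\Bigr)dQ_s .
\end{equation}
This is the Fokker-Planck equation.

\begin{definition}[SOTPs (see \cite{M21,MT})]
Let $L:[0,1]\times\R^d\times\R^d\to[0,\infty]$ be Borel and let $P_0,P_1\in\Prob$.

\noindent
(1) With the infimum over $X\in\A$ such that $P^{X(t)}=P_t$ for $t=0,1$,
\begin{equation}
V(P_0,P_1):=\inf E\Bigl[\int_0^1L(t,X(t);\beta_X(t,X))dt\Bigr].
\end{equation}
(2) With the infimum over $\{Q_t\}$ such that $Q_t=P_t$ for $t=0,1$ and over $b\in{\bf A}(\{Q_t\})$,
\begin{equation}
{\rm v}(P_0,P_1):=\inf\int_0^1dt\int L(t,x;b(t,x))Q_t(dx).
\end{equation}
(3) With the infimum over the same flows and over Borel probability kernels $\nu(t,x,du)$ such that $|u|$ is $dtQ_t(dx)\nu(t,x,du)$-integrable and $\int u\,\nu(\cdot,\cdot,du)\in{\bf A}(\{Q_t\})$,
\begin{equation}
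\tilde{\rm v}(P_0,P_1):=\inf\int_0^1dt\iint L(t,x;u)\nu(t,x,du)Q_t(dx).
\end{equation}
An infimum over the empty set is $\infty$. We speak of minimizers only when the value is finite.
\end{definition}

The three problems are connected by the superposition principle.

\begin{theorem}[see \cite{Tr}]\label{thm:sup}
If $b\in{\bf A}(\{Q_t\})$, then there is $X\in\A$ with drift $b(t,X(t))$ and with $P^{X(t)}=Q_t$ for all $t\in[0,1]$.
\end{theorem}

\begin{remark}\label{rk:markov}
(i) By Theorem \ref{thm:sup} and It\^o's formula, ${\rm v}$ is the infimum of the cost over Markovian $X\in\A$, and $\tilde{\rm v}\le V\le{\rm v}$.
(ii) If $X\in\A$ is a Markov process, then it is Markovian in our sense. Indeed, $\beta_X$ is the limit in $L^1(dtdP)$ of $h^{-1}E[X((t+h)\wedge1)-X(t)|X(s),s\le t]$ as $h\downarrow0$.
\end{remark}

For convex costs, Jensen's inequality reverses these inequalities.

\begin{theorem}[see \cite{M21}, Proposition 1]\label{thm:M}
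Let $L$ be finite, continuous, and convex in $u$. Then $V={\rm v}=\tilde{\rm v}$.
If, in addition, $\inf_{t,x}L(t,x;u)/|u|\to\infty$ as $|u|\to\infty$, then $V(P_0,P_1)$ has a Markovian minimizer whenever it is finite.
\end{theorem}

Convexity in $u$ is Filippov's condition \cite{Fi}. It is the standard hypothesis in the general existence theorems for optimal feedback controls (see \cite{ENJ,HL,KS}, and \cite{La} for mean field games) and in the duality theory of the SOTPs (see \cite{M21,MT,TT}). Without it, the general theory gives a randomized feedback (see, e.g. \cite{ABG}).

There are good reasons to expect that it can be dropped.
If the terminal distribution is free, then an optimal feedback can be selected from the Hamilton-Jacobi-Bellman (HJB) equation without convexity (see \cite{FR}, Chapter VI).
If the terminal state of a finite-dimensional linear system is prescribed, then convexity is superfluous by the bang-bang principle (see \cite{LaS,Ne}).
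Bang-bang properties also hold for the heat equation in a bounded domain, since it is null controllable from any set of positive measure (see \cite{AEWZ}).

For the SOTPs, the Markov property of a minimizer with a nonconvex cost was studied in section 3 of \cite{M21}, following \cite{M99}.
For $d=1$ and $L=L_1(t,x)+L_2(t,u)$, Mikami showed there that a Markovian minimizer exists as soon as any minimizer does.
His construction enlarges the diffusion coefficient, so the result concerns a relaxed problem in which this coefficient is not fixed. It leaves the question open for the SOTP itself.
We answer it in every dimension, and the answer is opposite to what the analogies above suggest.

In section 2, we prove a rigidity theorem. Among drifts with values in a compact convex set, there are drifts that are determined by the two marginals $P_0$ and $P_1$ alone, although they are prescribed arbitrarily on most of space-time (Theorem \ref{thm:rigid}).

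In section 3, we deduce that convexity is necessary.
For bounded controls, $V={\rm v}$ holds for all terminal marginals if and only if $L$ is convex in $u$ for a.e. $(t,x)$ (Theorem \ref{thm:bounded}).
For every continuous, superlinear, nonconvex $L(u)$, there are marginals for which $V$ has a minimizer but no Markovian minimizer (Theorem \ref{thm:finite}).

In section 4, we give two positive results that delimit these theorems.
For finite costs of power growth, $V={\rm v}=\tilde{\rm v}$ holds without convexity (Theorem \ref{thm:nogap}), so only the attainment is lost.
A target that is reached by an interior control is also reached by a bang-bang feedback (Theorem \ref{thm:interior}).

\section{Drifts determined by two endpoint marginals}\label{sec:2}

In this section, we show that a bounded drift can be the only admissible drift with its endpoint marginals. No cost function is involved.

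From now on, $P_0\in\Prob$ is fixed and arbitrary. Integrals over subsets of $\D$ are taken with respect to $dtdx$ unless another measure is indicated.
We use the Jankov-von Neumann selection theorem (see \cite{Ke}, 18.1), and we modify selections on null sets to make them Borel.
Our assumption is the following.

\medskip
\noindent
(A.1). There is $M>0$ such that, for each $(t,x)\in\D$, $K(t,x)$ is a nonempty compact convex subset of $\{u\in\R^d:|u|\le M\}$. The graph of $K$ is a Borel set.
\medskip

Let
\begin{equation}
\B:=\{b\in L^\infty(\D;\R^d)\,|\,b(t,x)\in K(t,x)\ \text{a.e.}\}
\end{equation}
be endowed with the weak$^*$ topology. On $\B$ this is the weak topology of $L^2(\mu)$, where $\mu:=e^{-|x|}dtdx$. Hence $\B$ is a nonempty compact convex metrizable set. We fix a metric on it.

For $b\in\B$, let $X^b$ be the process with drift $b(t,X^b(t))$ and initial distribution $P_0$. It exists and is unique in law by Girsanov's theorem. Let $\rho^b(t,\cdot)$ be the density of $X^b(t)$, $t>0$, and put
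\begin{equation}
\Theta(b):=P^{X^b(1)}.
\end{equation}

\begin{definition}[Rigid drifts and thin sets]
(1) A drift $b\in\B$ is \emph{rigid} if $b'\in\B$ and $\Theta(b')=\Theta(b)$ imply $b'=b$ a.e.

\noindent
(2) A compact set $S\subset\D$ is \emph{thin} if its projection to each of the $d+1$ coordinate axes is nowhere dense.
\end{definition}

Finite unions of thin sets are thin. Thin sets need not be small in measure. By intersecting compact sets with products of Cantor sets of positive measure, one sees that every measurable subset of $\D$ is, up to a null set, an increasing union of thin sets.

The following is the main result of this section.

\begin{theorem}[Rigidity Theorem]\label{thm:rigid}
Suppose that (A.1) holds. Let $S$ be a thin set, let $b_*\in\B$, and put
\begin{equation}
\B_*:=\{b\in\B\,|\,b=b_*\ \text{a.e. on }S\}.
\end{equation}
Then every $b$ in a dense $G_\delta$ subset of $\B_*$ has the following properties.

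\noindent
(i) $b$ is rigid in $\B$.

\noindent
(ii) $b(t,x)$ is an extreme point of $K(t,x)$ for a.e. $(t,x)\in\D\setminus S$.
\end{theorem}

The competitors $b'$ in (i) are not required to agree with $b_*$ on $S$. Nothing is assumed about $b_*$, which may lie well inside $K$.

\begin{corollary}\label{co:rigid}
Suppose that (A.1) holds.

\noindent
(i) For any $b_*\in\B$ and $\varepsilon>0$, there is a rigid $b\in\B$ such that
\begin{equation}
E\Bigl[\int_0^11_{\{b\ne b_*\}}(t,X^b(t))dt\Bigr]<\varepsilon .
\end{equation}
(ii) Let $b$ be rigid. If $X\in\A$ has endpoint marginals $P_0$ and $\Theta(b)$ and if $\beta_X(t,X)\in K(t,X(t))$, $dtdP$-a.e., then $b_X=b$ a.e. and $P^{X(t)}=P^{X^b(t)}$ for all $t\in[0,1]$.
\end{corollary}

Before stating the tools for the proof, we recall three standard facts.

First, by Aronson's Gaussian bounds \cite{Ar}, for each compact set $A\subset\D$ there is $C_A\ge1$ such that
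\begin{equation}\label{aronson}
C_A^{-1}\le\rho^b\le C_A\quad\text{on }A,\quad\text{for all }b\in\B .
\end{equation}

Second, for $b\in\B$ and $f\in C_0^\infty(\R^d)$, the equation
\begin{equation}\label{backward}
\partial_t\varphi+\frac12\Delta\varphi+\langle b,D_x\varphi\rangle=0,\qquad\varphi(1,\cdot)=f
\end{equation}
has a unique solution $\varphi^{b,f}$ in $W^{1,2}_p(\D)$, the same for all $p\in(1,\infty)$. Its norm is bounded uniformly in $b$ (see \cite{LSU}, Chapter IV). Moreover,
\begin{equation}\label{cont}
\B\ni b\mapsto(\varphi^{b,f},D_x\varphi^{b,f})\ \text{is continuous}
\end{equation}
for bounded, locally uniform convergence on $[0,1]\times\R^d$.
Indeed, taking $p>d+2$, these functions are uniformly bounded and equicontinuous. If $b_n\to b$, then every limit point of $\varphi^{b_n,f}$ solves (\ref{backward}), so it equals $\varphi^{b,f}$.

Third, let $X\in\A$ satisfy $P^{X(0)}=P_0$ and $\beta_X(t,X)\in K(t,X(t))$. Then $b_X\in\B$. The It\^o-Krylov formula (see \cite{Kr}, section 2.10) gives $\int fd\Theta(b)=\int\varphi^{b,f}(0,\cdot)dP_0$ for $b\in\B$, and
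\begin{equation}\label{ito}
E[f(X(1))]-\int fd\Theta(b)=E\Bigl[\int_0^1\langle b_X-b,D_x\varphi^{b,f}\rangle(t,X(t))dt\Bigr].
\end{equation}
In particular, $\Theta$ is continuous, and
\begin{equation}\label{orth}
\int_\D\langle b'-b,D_x\varphi^{b,f}\rangle\rho^{b'}=0\quad\text{if }b,b'\in\B\text{ and }\Theta(b')=\Theta(b).
\end{equation}

Our first tool says that a source whose effect has disappeared at $t=1$ has no effect beyond a moving hyperplane that bounds its support.

\begin{proposition}\label{pp:support}
Let $b\in L^\infty(\D;\R^d)$ with $|b|\le M$, and let $g\in L^2(\D;\R^d)$ have bounded support. Suppose that $m\in C([0,1];L^2(\R^d))\cap L^2(0,1;H^1(\R^d))$ satisfies
\begin{equation}\label{meq}
\partial_tm-\frac12\Delta m+\dv(bm+g)=0
\end{equation}
and $m(0)=m(1)=0$. If $\gamma\in C^2([0,1])$ and $g=0$ a.e. on $\{x_1>\gamma(t)\}$, then $m=0$ a.e. on $\{x_1>\gamma(t)\}$.
\end{proposition}

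By duality, it gives a Runge approximation for (\ref{backward}). A fixed point argument then gives a nonlinear version.

\begin{proposition}\label{pp:runge}
Suppose that (A.1) holds, and let $S'$ be a thin set.

\noindent
(i) For each $b\in\B$, the restrictions to $S'$ of $D_x\varphi^{b,f}$, $f\in C_0^\infty(\R^d)$, are dense in $L^2(S';\R^d)$.

\noindent
(ii) Let $S$ and $\B_*$ be as in Theorem \ref{thm:rigid}. For any $p\in L^2(S';\R^d)$ and $\eta>0$, there are $b\in\B_*$ and $f\in C_0^\infty(\R^d)$ such that $q:=D_x\varphi^{b,f}$ satisfies
\begin{gather}
\int_{S'}|q-p|<\eta,\label{approx}\\
\langle b-b',q\rangle\ge0\quad\text{a.e. on }\D\setminus S,\quad\text{for every }b'\in\B.\label{max}
\end{gather}
\end{proposition}

Condition (\ref{max}) means that, outside $S$, the function $\varphi^{b,f}$ solves the HJB equation
\begin{equation*}
\partial_t\varphi+\frac12\Delta\varphi+\max_{u\in K(t,x)}\langle u,D_x\varphi\rangle=0 .
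\end{equation*}

\begin{remark}
(i) Proposition \ref{pp:support} is a relative of the backward uniqueness theorem of Escauriaza, Seregin, and \v Sver\'ak \cite{ESS}, from which we take the idea of a weight whose spatial slope depends on time. Their theorem does not cover the term $\dv(bm)$ with a merely bounded $b$. For this term one needs a Carleman estimate in a negative Sobolev space, as in \cite{IY} for bounded domains. We give a direct proof.

\noindent
(ii) Runge theorems for parabolic equations with regular coefficients are found in \cite{Jo,EGP}. The passage from linear to semilinear approximation by a fixed point is an idea of \cite{FPZ}.

\noindent
(iii) The unboundedness of $\R^d$ is essential in Propositions \ref{pp:support} and \ref{pp:runge}; compare \cite{AEWZ} with \cite{MZ}. We make no claim about compact state spaces.
\end{remark}

The rest of this section contains the proofs.

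\medskip
(Proof of Proposition \ref{pp:support}).
We first check that $m$ decays. For $N,n\ge1$, put $\zeta:=\exp(\min(N|x|,n))$, so that $|D_x\zeta|\le N\zeta$. Testing (\ref{meq}) with $\zeta^2m$ gives
\begin{equation*}
\frac{d}{dt}\int\zeta^2m^2dx+\frac12\int\zeta^2|D_xm|^2dx\le C(M,N)\int\zeta^2(m^2+|g|^2)dx .
\end{equation*}
We apply Gronwall's inequality and let $n\to\infty$. Since $N$ is arbitrary, we obtain
\begin{equation}\label{decay}
e^{N|x|}m\in C([0,1];L^2)\cap L^2(0,1;H^1)\quad\text{for all }N.
\end{equation}

Put $\kappa:=(M+2)^2$. For $\Lambda\ge\max(3\kappa,\sup|\gamma'+\gamma''/\kappa|)$, define
\begin{equation*}
\lambda(t):=\Lambda e^{\kappa t},\qquad\Phi(t,x):=\lambda(t)(x_1-\gamma(t)),\qquad w:=e^\Phi m .
\end{equation*}
Then $e^\Phi(\partial_t-\frac12\Delta)e^{-\Phi}={\sf H}+{\sf A}$, where
\begin{equation*}
{\sf H}:=-\frac12\Delta-\Psi,\qquad\Psi:=\frac12\lambda^2+\partial_t\Phi,\qquad{\sf A}:=\partial_t+\lambda\partial_{x_1}.
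\end{equation*}
With $G:=bw+e^\Phi g$, whose first component is denoted by $G_1$, (\ref{meq}) becomes
\begin{equation}\label{weq}
({\sf H}+{\sf A})w=-\dv G+\lambda G_1 .
\end{equation}

Let $\|\cdot\|$ and $(\cdot,\cdot)$ be the norm and the inner product of $L^2(\D)$. Let $J(t):=(\lambda(t)^2-\Delta)^{-1/2}$ and $z:=Jw$. By Plancherel's theorem,
\begin{equation}\label{planch}
\|D_xz\|^2+\|\lambda z\|^2=\|w\|^2,\qquad\|J(-\dv G+\lambda G_1)\|\le\|G\|.
\end{equation}
Since $\Psi-\kappa\lambda x_1$ depends only on $t$,
\begin{equation}\label{comm}
({\sf H}+{\sf A})z=J({\sf H}+{\sf A})w+(\partial_tJ)w-\kappa\lambda(x_1J-Jx_1)w .
\end{equation}
The last two operators are Fourier multipliers in $x$. The moduli of their symbols are $\kappa\lambda^2(\lambda^2+|\xi|^2)^{-3/2}$ and $\kappa\lambda|\xi_1|(\lambda^2+|\xi|^2)^{-3/2}$, and both are at most $\kappa/\Lambda$. Also $\|z\|\le\|w\|/\Lambda$. Hence (\ref{weq})-(\ref{comm}) give
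\begin{equation}\label{upper}
\Bigl\|\Bigl({\sf H}+{\sf A}+\frac\kappa2\Bigr)z\Bigr\|\le\|G\|+\frac{3\kappa}{\Lambda}\|w\|\le(M+1)\|w\|+\|g\| .
\end{equation}
In the last step, we used that $\Phi\le0$ a.e. on $\{g\neq0\}$.

Next we bound the same quantity from below. By (\ref{decay}) and (\ref{comm}), $z$ and $x_1z$ belong to $L^2(0,1;H^2)$, $\partial_tz\in L^2(\D)$, and $z(0)=z(1)=0$. We may therefore integrate by parts. We find $(\Delta z,{\sf A}z)=0$ and
\begin{align*}
2({\sf H}z,{\sf A}z)&=\int_\D({\sf A}\Psi)z^2=\int_\D(2\kappa\lambda^2+\partial_t^2\Phi)z^2,\\
\kappa({\sf H}z,z)&=\int_\D\Bigl\{\frac\kappa2|D_xz|^2-\Bigl(\frac\kappa2\lambda^2+\kappa\partial_t\Phi\Bigr)z^2\Bigr\}.
\end{align*}
When these are added, the terms containing $x_1$ cancel, because
\begin{equation*}
\partial_t^2\Phi-\kappa\partial_t\Phi=-\lambda(\kappa\gamma'+\gamma'')\ge-\kappa\lambda^2 .
\end{equation*}
Using (\ref{planch}) and $4(y,y')\le\|y+y'\|^2$, we get
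\begin{equation}\label{lower}
\kappa\|w\|^2\le4\Bigl({\sf H}z,\Bigl({\sf A}+\frac\kappa2\Bigr)z\Bigr)\le\Bigl\|\Bigl({\sf H}+{\sf A}+\frac\kappa2\Bigr)z\Bigr\|^2 .
\end{equation}
Since $\sqrt\kappa=M+2$, (\ref{upper}) and (\ref{lower}) yield $\|e^\Phi m\|\le\|g\|$. As $\Lambda\to\infty$, $\Phi\to\infty$ on $\{x_1>\gamma(t)\}$. Hence $m=0$ a.e. on this set.
$\Box$

\medskip
(Proof of Proposition \ref{pp:runge}).
We prove (i). Let $g\in L^2(S';\R^d)$, extended by zero, be orthogonal to all $D_x\varphi^{b,f}$. Let $m\in C([0,1];L^2)\cap L^2(0,1;H^1)$ be the solution of (\ref{meq}) with $m(0)=0$. Testing with $\varphi^{b,f}$, we have
\begin{equation*}
\int m(1,x)f(x)dx=\int_\D\langle g,D_x\varphi^{b,f}\rangle=0,\quad f\in C_0^\infty(\R^d).
\end{equation*}
Thus $m(1)=0$.

Let $T$ be the projection of $S'$ to the time axis, and let $I\subset(0,1)\setminus T$ be a compact interval. For each $n$, there is a smooth $\gamma$ such that $\gamma=-n$ on $I$ and $S'\subset\{x_1\le\gamma(t)\}$. By Proposition \ref{pp:support}, $m=0$ a.e. on $I\times\R^d$. The complement of $T$ is open and dense, and $m$ is continuous in $t$ with values in $L^2$. Hence $m\equiv0$, and $\dv g=0$ in $\D$.

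Let $R\subset\D$ be a product of $d+1$ compact intervals whose endpoints avoid the corresponding projections of $S'$. Then $x_i1_R$ agrees near $S'$ with a function in $C_0^\infty(\D)$, so $\int_Rg_i=0$ for $i=1,\dots,d$. Such boxes approximate every box, since $S'$ is thin. Hence $g=0$.

We prove (ii). By (i), (\ref{cont}), and compactness, there are finitely many $f_j\in C_0^\infty(\R^d)$ such that the open sets
\begin{equation*}
\Bigl\{b\in\B_*\,\Big|\,\int_{S'}|D_x\varphi^{b,f_j}-p|<\eta\Bigr\}
\end{equation*}
cover $\B_*$. Take a continuous partition of unity $\{\chi_j\}$ subordinate to this cover, and put
\begin{equation*}
f(b):=\sum_j\chi_j(b)f_j,\qquad q(b):=D_x\varphi^{b,f(b)}=\sum_j\chi_j(b)D_x\varphi^{b,f_j}.
\end{equation*}
Each $q(b)$ satisfies (\ref{approx}). By (\ref{cont}), $b\mapsto q(b)$ is continuous into $L^2(\mu)$ with its norm topology. Hence
\begin{equation*}
(b,\hat b)\mapsto\int_{\D\setminus S}\langle\hat b,q(b)\rangle d\mu
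\end{equation*}
is continuous on $\B_*\times\B_*$, and it is linear in $\hat b$. Let $\Gamma(b)$ be its set of maximizers $\hat b\in\B_*$. The map $\Gamma$ has a closed graph and nonempty convex values. By the Kakutani-Fan-Glicksberg theorem, there is $b\in\Gamma(b)$.

This $b$ satisfies (\ref{max}) with $q=q(b)$. Otherwise $\langle b-b',q\rangle<0$ on a set $A\subset\D\setminus S$ of positive measure for some $b'\in\B$. Then $b'1_A+b1_{\D\setminus A}\in\B_*$ would give a larger value than $b$.
$\Box$

\medskip
(Proof of Theorem \ref{thm:rigid}).
The set $\B_*$ is compact and convex. Put $F(b):=\{b'\in\B\,|\,\Theta(b')=\Theta(b)\}$, and define a continuous map $\pi:\B\to\B_*$ by $\pi b:=b_*1_S+b1_{\D\setminus S}$.

\smallskip
\noindent
\emph{Step 1: extreme points.}
The function $b\mapsto\|b\|_{L^2(\mu)}$ is lower semicontinuous on $\B_*$. Hence its points of continuity form a dense $G_\delta$ set $\mathcal C$. A sequence in $\B_*$ that converges to a point of $\mathcal C$ does so in the norm of $L^2(\mu)$.

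Let $b\in\mathcal C$ and $b\pm e\in\B_*$. Put
\begin{equation}\label{sn}
s_n(t):={\rm sign}(\sin nt).
\end{equation}
Then $b+s_ne\in\B_*$ and $b+s_ne\to b$, so that $e=0$. Thus $b$ is an extreme point of $\B_*$. By measurable selection, $b$ satisfies (ii).

\smallskip
\noindent
\emph{Step 2: control of the competitors outside $S$.}
Let $b_0\in\mathcal C$ and let $\mathcal N$ be an open neighborhood of $b_0$ in $\B_*$. We claim that
\begin{equation}\label{claim}
\text{there is }b\in\B_*\text{ such that }\pi F(b)\subset\mathcal N .
\end{equation}
We may assume $\mathcal N\ne\B_*$. By Milman's theorem, the extreme point $b_0$ is not in the closed convex hull of $\B_*\setminus\mathcal N$. Hence there are $p\in L^1(\D;\R^d)$ and $\delta>0$ such that
\begin{equation}\label{slice}
\int_\D\langle b_0-\hat b,p\rangle\ge\delta,\quad\hat b\in\B_*\setminus\mathcal N .
\end{equation}
All elements of $\B_*$ agree on $S$, so we may take $p=0$ on $S$. After an approximation in $L^1$ and a decrease of $\delta$, we may also assume that $p$ is bounded and vanishes outside a thin set $S'\supset S$.

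Choose $\eta>0$ with $2M(1+C_{S'}^2)\eta<\delta$ (see (\ref{aronson}) for notation). Take $b$ and $q$ from Proposition \ref{pp:runge}, (ii), and let $b'\in F(b)$. By (\ref{aronson}), (\ref{max}), and (\ref{orth}),
\begin{align*}
C_{S'}^{-1}\int_{S'\setminus S}\langle b-b',q\rangle
&\le\int_{\D\setminus S}\langle b-b',q\rangle\rho^{b'}
=-\int_S\langle b-b',q\rangle\rho^{b'}\\
&\le2MC_{S'}\int_S|q|\le2MC_{S'}\eta .
\end{align*}
Now use (\ref{approx}), and then (\ref{max}) with $b_0$ in place of $b'$:
\begin{align*}
\int_\D\langle b_0-\pi b',p\rangle
&\le\int_{S'\setminus S}\langle b_0-b',q\rangle+2M\eta\\
&\le\int_{S'\setminus S}\langle b-b',q\rangle+2M\eta<\delta .
\end{align*}
By (\ref{slice}), $\pi b'\in\mathcal N$. This proves (\ref{claim}).

\smallskip
\noindent
\emph{Step 3: control of the competitors on $S$.}
Let $b_n\in\B_*$ be given by (\ref{claim}) for the ball of radius $1/n$ around $b_0$. Then $b_n=\pi b_n\to b_0$. Take any $b_n'\in F(b_n)$, and let $b'\in\B$ be a limit point of $\{b_n'\}$. Then $\pi b'=b_0$ and $\Theta(b')=\Theta(b_0)$. So $b'=b_0$ outside $S$, and (\ref{orth}) gives
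\begin{equation*}
\int_S\langle(b'-b_0)\rho^{b'},D_x\varphi^{b_0,f}\rangle=0,\quad f\in C_0^\infty(\R^d).
\end{equation*}
By Proposition \ref{pp:runge}, (i) and (\ref{aronson}), $b'=b_0$ on $S$ as well. Since $\B$ is compact, it follows that ${\rm diam}\,F(b_n)\to0$.

\smallskip
\noindent
\emph{Step 4: conclusion.}
The set $O_k:=\{b\in\B_*\,|\,{\rm diam}\,F(b)<1/k\}$ is open in $\B_*$, because $\B$ is compact and $\Theta$ is continuous. By Step 3, its closure contains $\mathcal C$, so it is dense. By Baire's theorem, $\mathcal C\cap\bigcap_{k\ge1}O_k$ is a dense $G_\delta$ set. Its elements satisfy (i) and (ii).
$\Box$

\medskip
(Proof of Corollary \ref{co:rigid}).
Let $B$ be a Brownian motion with initial distribution $P_0$. By Girsanov's theorem and the Cauchy-Schwarz inequality, for every thin set $S$,
\begin{equation}\label{small}
\sup_{b\in\B}\int_{\D\setminus S}\rho^b\le e^{M^2/2}E\Bigl[\int_0^11_{\D\setminus S}(t,B(t))dt\Bigr]^{1/2}.
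\end{equation}
The right hand side is less than $\varepsilon$ for a suitable $S$, and (i) follows from Theorem \ref{thm:rigid}.

For (ii), apply (\ref{ito}) with $b_X$ in place of $b$. It gives $P^{X(1)}=\Theta(b_X)$, so $b_X=b$ by rigidity. The same formula on $[0,t]$ gives $P^{X(t)}=P^{X^b(t)}$.
$\Box$

\section{Necessity of a convex cost}\label{sec:3}

In this section, we apply Theorem \ref{thm:rigid} to the SOTPs. We consider two classes of cost functions.

\medskip
\noindent
(A.2). $L:[0,1]\times\R^d\times\R^d\to[0,\infty]$ is Borel and is lower semicontinuous in $u$. For each $(t,x)$, the set $Z(t,x):=\{u\,|\,L(t,x;u)<\infty\}$ is nonempty. There is $M>0$ such that $|u|+L(t,x;u)\le M$ whenever $u\in Z(t,x)$.

\medskip
\noindent
(A.3). $L=L(u)\in C(\R^d;[0,\infty))$ and $L(u)/|u|\to\infty$ as $|u|\to\infty$.
\medskip

(A.2) contains the usual control problem with a compact metric space of actions $\alpha$, a drift $g(t,x,\alpha)$, and a running cost $\ell(t,x,\alpha)\ge0$, where $g$ and $\ell$ are bounded, Borel, and continuous in $\alpha$. One puts $L(t,x;u):=\inf\{\ell(t,x,\alpha)\,|\,g(t,x,\alpha)=u\}$. The convexity of $L$ in $u$ is then Filippov's condition.

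For bounded controls, any failure of convexity on a set of positive measure produces a gap between the values.

\begin{theorem}\label{thm:bounded}
Suppose that (A.2) holds, and let $P_0\in\Prob$. Then the following are equivalent.

\noindent
(i) $u\mapsto L(t,x;u)$ is convex for a.e. $(t,x)\in\D$.

\noindent
(ii) $V(P_0,P_1)={\rm v}(P_0,P_1)$ for all $P_1\in\Prob$.

\noindent
If (i) fails, then the marginals $P_1$ for which $V(P_0,P_1)$ has a minimizer and
\begin{equation}
V(P_0,P_1)<{\rm v}(P_0,P_1)
\end{equation}
are dense in $\{P\in\Prob\,|\,V(P_0,P)<\infty\}$.
\end{theorem}

For finite costs, we have the following converse of the second part of Theorem \ref{thm:M}.

\begin{theorem}\label{thm:finite}
Suppose that (A.3) holds, and let $P_0\in\Prob$. Then the following are equivalent.

\noindent
(i) $L$ is convex.

\noindent
(ii) For every $P_1\in\Prob$, if $V(P_0,P_1)$ has a minimizer, then it has a Markovian minimizer.
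\end{theorem}

For a compact set $Z\subset\R^d$, let $\mathcal R(Z)$ be the set of all $P^{X(1)}$ such that $X\in\A$, $P^{X(0)}=P_0$, and $\beta_X\in Z$, $dtdP$-a.e. Let $\mathcal R_{Mar}(Z)$ be the subset obtained from Markovian $X$.

\begin{corollary}\label{co:examples}
Let $P_0\in\Prob$.

\noindent
(i) For a nonempty compact set $Z$, $\mathcal R_{Mar}(Z)=\mathcal R(Z)$ if and only if $Z$ is convex. In particular, for $d=1$, some distribution is reached by a drift with values in $\{-1,1\}$ but by no feedback with values in $\{-1,1\}$.

\noindent
(ii) Let $L(u)=1-|u|^2$ for $|u|\le1$ and $L(u)=\infty$ otherwise. For each $\varepsilon>0$, there is $P_1$ such that
\begin{equation}
V(P_0,P_1)=0,\qquad1-\varepsilon<{\rm v}(P_0,P_1)\le1 .
\end{equation}
(iii) Let $L(u)=(1-|u|^2)^2$. There is $P_1$ such that $V(P_0,P_1)=0$ has a minimizer, but no minimizer is a Markov process.
\end{corollary}

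\begin{remark}
(i) By Corollary \ref{co:examples}, (iii) with $d=1$, the freedom to change the diffusion coefficient in Corollary 3 of \cite{M21} cannot be removed.

\noindent
(ii) In all our examples, the minimizers have the same marginals at every time, by Corollary \ref{co:rigid}, (ii). Hence the same failures occur for the SOTP in which the whole flow $\{P_t\}_{0\le t\le1}$ is prescribed.

\noindent
(iii) A linear change of variables extends Theorems \ref{thm:bounded} and \ref{thm:finite} to any constant nondegenerate diffusion matrix.
\end{remark}

Rigidity will exclude feedback controls. To construct a minimizer, we need a control with memory that imitates a fair coin without changing the marginals.

\begin{lemma}\label{lm:memory}
Let $b,e:\D\to\R^d$ be bounded and Borel, and suppose that $e(t,\cdot)=0$ for $t\le t_0$, where $t_0\in(0,1)$. Then there is $X\in\A$ such that $P^{X(t)}=P^{X^b(t)}$ for all $t\in[0,1]$ and
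\begin{equation}
\beta_X(t,X)\in\{(b+e)(t,X(t)),\,(b-e)(t,X(t))\},\quad dtdP\text{-a.e.}
\end{equation}
\end{lemma}

Its proof is a continuous-time form of Horstein's feedback coding scheme (see \cite{Ho,SF}). We prove Lemma \ref{lm:memory}, Theorems \ref{thm:bounded} and \ref{thm:finite}, and Corollary \ref{co:examples} in this order.

\medskip
(Proof of Lemma \ref{lm:memory}).
Let $X$ be the canonical process under the law $Q$ of $X^b$, and let $W$ be its driving Brownian motion. Put $\mathcal G:=\sigma[X(t):t\ge t_0]$, completed under $Q$.

The pair $(X_1(t_0/2),X(t_0))$ has a density. Evaluate the conditional distribution function of $X_1(t_0/2)$ given $X(t_0)$ at the point $X_1(t_0/2)$. This gives a function $U$ of the path up to time $t_0$ that is uniformly distributed on $[0,1)$ and is independent of $X(t_0)$. By the Markov property, $U$ is independent of $\mathcal G$.

Put $N(t):=\int_{t_0}^t\langle e(r,X(r)),dW(r)\rangle$ and $a(y):=|y-\frac12|-\frac12$. Let $Y^y$ be the strong solution of
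\begin{equation*}
Y^y(t)=y+\int_{t_0}^ta(Y^y(r))dN(r),\quad t_0\le t\le1 .
\end{equation*}
For nonrandom $y$, it is $\mathcal G$-measurable. Also $Y^0\equiv0$ and $Y^1\equiv1$. Put $s(t):=1$ if $Y^U(t)\ge\frac12$ and $s(t):=-1$ otherwise. For a predictable process $c$ with $|c|\le1$, write
\begin{equation*}
\mathcal E(c):=\exp\Bigl(\int_{t_0}^1c\,dN-\frac12\int_{t_0}^1c^2d\langle N\rangle\Bigr).
\end{equation*}
These random variables are bounded in $L^2(Q)$. We claim that
\begin{equation}\label{one}
E^Q[\mathcal E(s)\,|\,\mathcal G]=1 .
\end{equation}

Let $U_n:=\lfloor nU\rfloor/n$ and $R_n:=Y^{U_n+1/n}-Y^{U_n}$. Then $dR_n=c_nR_ndN$, where $c_n\in[-1,1]$ is the difference quotient of $a$ between the two solutions, taken to be zero if they coincide. Hence $\mathcal E(c_n)=nR_n(1)$. Since $U$ is independent of $\mathcal G$,
\begin{equation*}
E^Q[\mathcal E(c_n)\,|\,\mathcal G]=\sum_{k=0}^{n-1}\bigl(Y^{(k+1)/n}(1)-Y^{k/n}(1)\bigr)=1 .
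\end{equation*}
Since $a$ is Lipschitz, both $Y^{U_n}$ and $Y^{U_n+1/n}$ converge to $Y^U$, uniformly in probability. Since $a(\frac12)\ne0$, the occupation time formula shows that $Y^U\ne\frac12$, $d\langle N\rangle dQ$-a.e. Therefore $\int|c_n-s|^2d\langle N\rangle\to0$ in probability, and $\mathcal E(c_n)\to\mathcal E(s)$ in $L^1(Q)$. This proves (\ref{one}).

Under the probability measure $\mathcal E(s)Q$, the process $X$ has drift $b+se$ by Girsanov's theorem. Here $s$ has a version that is a Borel nonanticipative functional of $X$. The law of the path on $[0,t_0]$ is unchanged, because the density process equals one there. The law of the path on $[t_0,1]$ is unchanged by (\ref{one}).
$\Box$

\medskip
(Proof of Theorem \ref{thm:bounded}).
If $X\in\A$ has a finite cost, then its drift is bounded, $X(t)$ has a density for $t>0$, and $b_X\in{\bf A}(\{P^{X(t)}\})$. Hence (i) implies (ii) by Jensen's inequality and Remark \ref{rk:markov}. Suppose that (i) fails. It suffices to prove the last assertion.

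\smallskip
\noindent
\emph{Step 1: the convex envelope.}
The set $Z(t,x)$ is compact. Let $K(t,x)$ be its convex hull, and let $L_c(t,x;\cdot)$ be the convex envelope of $L(t,x;\cdot)$. By Carath\'eodory's theorem, for $u\in K(t,x)$,
\begin{equation}\label{envelope}
L_c(t,x;u)=\min\sum_{i=1}^{d+2}\theta_iL(t,x;z_i),
\end{equation}
where the minimum is over all convex combinations $u=\sum_i\theta_iz_i$ with $z_i\in Z(t,x)$. By compactness, $L_c$ is lower semicontinuous in $u$. Its sublevel sets in $(t,x,u)$ are projections of Borel sets with compact sections, so they are Borel (see \cite{Ke}, 18.18). In particular, $K$ satisfies (A.1). By (\ref{envelope}), $L_c=L$ at the extreme points of $K(t,x)$.

Fix $(t,x)$ at which $L$ is not convex, and omit it from the notation. We claim that there are $z_+,z_-\in Z$ such that $\bar z:=(z_++z_-)/2$ satisfies
\begin{equation}\label{mid}
\frac{L(z_+)+L(z_-)}2=L_c(\bar z)<L(\bar z).
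\end{equation}
Take $u$ with $L_c(u)<L(u)$, and take a minimizer in (\ref{envelope}), omitting the terms with $\theta_i=0$. For a probability vector $\alpha$, put $u(\alpha):=\sum_i\alpha_iz_i$ and $\ell(\alpha):=\sum_i\alpha_iL(z_i)$. The function $L_c(u(\alpha))-\ell(\alpha)$ is convex and nonpositive, and it vanishes at the relative interior point $\theta$. So it vanishes identically.

The set $\{\alpha\,|\,L(u(\alpha))\le\ell(\alpha)\}$ is closed, contains the vertices, and does not contain $\theta$. Hence it contains two points $\alpha_\pm$ but not their midpoint. The points $z_\pm:=u(\alpha_\pm)$ satisfy (\ref{mid}).

\smallskip
\noindent
\emph{Step 2: the choice of $P_1$.}
Let $V(P_0,P)<\infty$; such a $P$ exists, since $Z$ has a measurable selection. By (\ref{ito}), $P=\Theta(b_0)$ for some $b_0\in\B$.

The set of $(t,x)$ at which $L$ is not convex is analytic, hence Lebesgue measurable, and it has positive measure. It contains a thin set $S$, of positive and arbitrarily small measure, on which there are Borel functions $z_\pm(t,x)$ satisfying (\ref{mid}). Put $b_*:=\bar z1_S+b_01_{\D\setminus S}$. Take $b\in\B_*$ as in Theorem \ref{thm:rigid}, and put $P_1:=\Theta(b)$. By taking the measure of $S$ small and $b$ close to $b_*$, we can make $P_1$ as close to $P$ as we wish.

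\smallskip
\noindent
\emph{Step 3: the two values.}
Put $I:=\int_\D L_c(t,x;b)\rho^b\le M$. Let $X\in\A$ have endpoint marginals $P_0,P_1$ and a finite cost. By Corollary \ref{co:rigid}, (ii), $b_X=b$ and $X(t)$ has density $\rho^b(t,\cdot)$. By Jensen's inequality, the cost of $X$ is at least $I$. If $X$ is Markovian, then its drift is $b$. Since $L(t,x;b)=L_c(t,x;b)$ a.e. outside $S$, we obtain
\begin{equation}\label{gap}
{\rm v}(P_0,P_1)=\int_\D L(t,x;b)\rho^b=I+\int_S(L-L_c)(t,x;\bar z)\rho^b>I .
\end{equation}

Finally, let $X$ be given by Lemma \ref{lm:memory} with $e:=1_S(z_+-z_-)/2$. Its drift is $b$ outside $S$ and is $z_+$ or $z_-$ on $S$. By Corollary \ref{co:rigid}, (ii), $b_X=\bar z$ on $S$. As $z_+\ne z_-$, each of the two values has conditional probability $1/2$ given $(t,X(t))$. By (\ref{mid}), the cost of $X$ equals $I$. Thus $X$ is a minimizer and $V(P_0,P_1)=I<{\rm v}(P_0,P_1)$.
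$\Box$

\medskip
(Proof of Theorem \ref{thm:finite}).
Theorem \ref{thm:M} shows that (i) implies (ii). Suppose that $L$ is not convex, and take $u_0$ with $L_c(u_0)<L(u_0)$. Under (A.3), $L_c(u_0)=\sum_i\theta_iL(z_i)$ for a finite convex combination $u_0=\sum_i\theta_iz_i$ with $\theta_i>0$ (see \cite{ET}, Chapter IX, section 3). Let $\ell\le L_c$ be an affine function with $\ell(u_0)=L_c(u_0)$. The compact set $Z:=\{L=\ell\}$ contains every $z_i$ but not $u_0$, so it is not convex.

Apply Theorem \ref{thm:bounded} to the cost that equals $0$ on $Z$ and $\infty$ elsewhere. We obtain $P_1\in\mathcal R(Z)\setminus\mathcal R_{Mar}(Z)$.

The vector $\bar u:=E[X(1)-X(0)]$ is the same for all $X\in\A$ with endpoint marginals $P_0,P_1$. Indeed, let $T_n$ truncate each coordinate at $\pm n$. By dominated convergence, $\bar u=\lim_n(\int T_ndP_1-\int T_ndP_0)$. Hence the cost of any such $X$ equals
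\begin{equation*}
\ell(\bar u)+E\Bigl[\int_0^1(L-\ell)(\beta_X(t,X))dt\Bigr].
\end{equation*}
Since $P_1\in\mathcal R(Z)$, we have $V(P_0,P_1)=\ell(\bar u)$, and the minimizers are exactly the admissible processes whose drift takes values in $Z$. They exist, and none of them is Markovian.
$\Box$

\medskip
(Proof of Corollary \ref{co:examples}).
(i) is Theorem \ref{thm:bounded} for the cost that equals $0$ on $Z$ and $\infty$ elsewhere. (iii) follows from (i), with $Z$ the unit sphere, and from Remark \ref{rk:markov}, (ii).

For (ii), follow the proof of Theorem \ref{thm:bounded} with $z_\pm:=\pm(1,0,\dots,0)$ and with a thin set $S$ for which the right hand side of (\ref{small}) is less than $\varepsilon$. Then $I=0$, and (\ref{gap}) reads ${\rm v}(P_0,P_1)=\int_S\rho^b\in(1-\varepsilon,1]$.
$\Box$

\section{Feedback controls without convexity}\label{sec:4}

In this section, we show that the value gap in Theorem \ref{thm:bounded} disappears for finite costs of power growth. We also show that the obstruction in Corollary \ref{co:examples}, (i) disappears for targets reached by interior controls. In both cases there is room for a small correction of the drift.

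\medskip
\noindent
(A.4). $L\in C([0,1]\times\R^d\times\R^d;[0,\infty))$, and there are $r\ge1$ and $C\ge1$ such that
\begin{equation*}
C^{-1}|u|^r-C\le L(t,x;u)\le C(1+|u|^r).
\end{equation*}

The following removes convexity from the first part of Theorem \ref{thm:M} for such costs.

\begin{theorem}\label{thm:nogap}
Suppose that (A.4) holds. Then, for all $P_0,P_1\in\Prob$,
\begin{equation}
V(P_0,P_1)={\rm v}(P_0,P_1)=\tilde{\rm v}(P_0,P_1).
\end{equation}
\end{theorem}

\begin{remark}
Mikami \cite{M21} compares ${\rm v}$ and $\tilde{\rm v}$ with the problems of Monge and Kantorovich. In this comparison, Theorem \ref{thm:nogap} corresponds to Pratelli's theorem \cite{Pr} on the equality of their values. For a cost $L(u)$ satisfying (A.4) with $r>1$, Theorems \ref{thm:M}, \ref{thm:finite}, and \ref{thm:nogap} give a complete answer. The three values always agree, and ${\rm v}$ is attained for all marginals for which it is finite if and only if $L$ is convex.
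\end{remark}

The next theorem is a bang-bang principle. We use the notation of section 2.

\begin{theorem}\label{thm:interior}
Suppose that (A.1) holds. Let $b_0\in\B$ be such that the distance from $b_0(t,x)$ to $\R^d\setminus K(t,x)$ is bounded away from zero on each compact subset of $\D$. Then there is $b\in\B$ such that $\Theta(b)=\Theta(b_0)$ and $b(t,x)$ is an extreme point of $K(t,x)$ for a.e. $(t,x)\in\D$.
\end{theorem}

For example, if $d=1$ and $0\le\theta<1$, then Theorem \ref{thm:interior} and Corollary \ref{co:examples} give
\begin{equation}
\mathcal R([-\theta,\theta])\subset\mathcal R_{Mar}(\{-1,1\})\subsetneq\mathcal R(\{-1,1\})\subset\mathcal R([-1,1]).
\end{equation}

The proof of Theorem \ref{thm:interior} follows the Baire category method for differential inclusions (see \cite{Ce,Ki}). Both theorems rely on the following lemma, which cancels the effect of a rapid oscillation exactly.

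\begin{lemma}\label{lm:correct}
Let $g_n\in L^\infty(\D;\R^d)$ vanish outside a compact set $A\subset\D$ and converge to $0$ in the weak$^*$ topology. Then there are continuous functions $m_n:\D\to\R$ and $j_n:\D\to\R^d$, supported in a fixed compact subset of $\D$ and converging uniformly to $0$, such that $\int m_n(t,x)dx=0$ for all $t$ and
\begin{equation}
\partial_tm_n-\frac12\Delta m_n+\dv(g_n+j_n)=0
\end{equation}
in the sense of distributions.
\end{lemma}

We prove Lemma \ref{lm:correct} and then the two theorems.

\medskip
(Proof of Lemma \ref{lm:correct}).
Let $k(t,x)$ be the Brownian transition density for $0<t<1$, and let it be zero for other $t$. Put $h_n:=-k*g_n$, the convolution being in space-time. Then $(\partial_t-\frac12\Delta)h_n=-g_n$ in $\D$. Since $k$ and $D_xk$ are integrable, $h_n$ and $D_xh_n$ are equicontinuous and converge pointwise to $0$. Hence they converge to $0$ locally uniformly.

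Take $\chi\in C_0^\infty(\D)$ with $\chi=1$ on $A$, and put
\begin{equation*}
m_n:=\dv(\chi h_n),\qquad j_n:=\sum_{i=1}^d\partial_{x_i}\chi\,\partial_{x_i}h_n-\Bigl(\partial_t\chi-\frac12\Delta\chi\Bigr)h_n .
\end{equation*}
Then $(\partial_t-\frac12\Delta)(\chi h_n)=-g_n-j_n$. Taking the divergence completes the proof.
$\Box$

\medskip
(Proof of Theorem \ref{thm:nogap}).
By Remark \ref{rk:markov}, it suffices to prove ${\rm v}\le\tilde{\rm v}$. Let $(\{Q_t\},\nu)$ be admissible for $\tilde{\rm v}(P_0,P_1)$ with a finite cost.

We first regularize the flow. Let $\tau(t):=\varepsilon t(1-t)$, and let $\mathsf n$ be the standard Gaussian measure on $\R^d$. Replace $Q_t(dx)\nu(t,x,du)$ by the image of $Q_t(dx)\nu(t,x,du)\mathsf n(d\xi)$ under
\begin{equation*}
(x,u,\xi)\mapsto(x+\tau(t)\xi,\,u+\tau'(t)\xi).
\end{equation*}
Applying (\ref{FP}) to $f(t,x+\tau(t)\xi)$ and integrating in $\xi$, we see that the new pair is admissible, with the same endpoint marginals. By (A.4) and dominated convergence, its cost tends to the original cost as $\varepsilon\to0$. So we may assume that $Q_t(dx)=\rho(t,x)dx$ for $0<t<1$, where $\rho$ is positive and continuous on $\D$.

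Put $b:=\int u\,\nu(\cdot,\cdot,du)$ and $\ell:=\int L(\cdot,\cdot;u)\nu(\cdot,\cdot,du)$. By (A.4), $\int_\D|b|^r\rho<\infty$. The mean of a probability measure carried by a subset of $\R^{d+1}$ lies in the convex hull of that subset. Hence there are Borel functions $z_i$ and weights $\theta_i\ge0$, $i=1,\dots,d+2$, such that, a.e. on $\D$,
\begin{equation*}
\sum_i\theta_i=1,\qquad\sum_i\theta_iz_i=b,\qquad\sum_i\theta_iL(t,x;z_i)=\ell .
\end{equation*}

Given $\delta>0$, choose a compact set $A\subset\D$ on which $b$ and all $z_i$ are bounded and such that $\int_{\D\setminus A}L(t,x;b)\rho<\delta$. Divide $A$ into Borel cells of diameter less than $1/n$. Divide each cell into $d+2$ pieces whose measures are the integrals of the $\theta_i$ over the cell. Let $A_i^n$ be the union of the $i$-th pieces. Then $1_{A_i^n}\to\theta_i1_A$ in the weak$^*$ topology.

Put $b_n:=z_i$ on $A_i^n$ and $b_n:=b$ outside $A$. Then
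\begin{equation}\label{chatter}
\lim_{n\to\infty}\int_\D L(t,x;b_n)\rho\le\int_\D\ell\rho+\delta ,
\end{equation}
and Lemma \ref{lm:correct} applies to $g_n:=\rho(b_n-b)$. For large $n$, $\rho_n:=\rho+m_n$ is a positive probability density for each $t\in(0,1)$, and it equals $\rho$ for $t$ near $0$ and $1$. It solves (\ref{FP}) with the drift
\begin{equation}\label{corrected}
\tilde b_n:=\frac{\rho b_n+j_n}{\rho+m_n}.
\end{equation}
Moreover, $\rho_n/\rho\to1$ uniformly and $|\tilde b_n-b_n|\le\varepsilon_n(1+|b_n|)$ with constants $\varepsilon_n\to0$. Also $|b_n|\le|b|+C'$ for a constant $C'$. By (A.4) and dominated convergence,
\begin{equation*}
\int_\D\bigl|L(t,x;\tilde b_n)\rho_n-L(t,x;b_n)\rho\bigr|\to0 .
\end{equation*}
Together with (\ref{chatter}), this gives ${\rm v}(P_0,P_1)\le\int_\D\ell\rho+\delta$. Since $\delta$ is arbitrary, the proof is complete.
$\Box$

\medskip
(Proof of Theorem \ref{thm:interior}).
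The set $F:=\{b\in\B\,|\,\Theta(b)=\Theta(b_0)\}$ is a nonempty compact metric space. Let $b\in F$ be a point of continuity of the lower semicontinuous function $\|\cdot\|_{L^2(\mu)}$ on $F$. Suppose that $b(t,x)$ fails to be an extreme point on a set of positive measure. Then there is $e\ne0$, vanishing outside a compact subset of $\D$, such that $b\pm e\in\B$.

For $\delta\in(0,1)$, put
\begin{equation*}
\rho:=(1-\delta)\rho^b+\delta\rho^{b_0},\qquad\alpha:=\delta\rho^{b_0}/\rho,\qquad b^\delta:=(1-\alpha)b+\alpha b_0 .
\end{equation*}
Then $\rho$ solves (\ref{FP}) with drift $b^\delta$ and endpoint marginals $P_0,\Theta(b_0)$. With $s_n$ from (\ref{sn}), let
\begin{equation*}
b_n:=(1-\alpha)(b+s_ne)+\alpha b_0 .
\end{equation*}
By convexity, ${\rm dist}(b_n,\R^d\setminus K)\ge\alpha\,{\rm dist}(b_0,\R^d\setminus K)$. By (\ref{aronson}), this is bounded away from zero on compact subsets of $\D$, uniformly in $n$.

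Apply Lemma \ref{lm:correct} to $g_n:=\rho(b_n-b^\delta)$, and define $\tilde b_n$ by (\ref{corrected}). The difference $\tilde b_n-b_n$ vanishes outside a fixed compact set and tends to $0$ uniformly. Hence $\tilde b_n\in\B$ for large $n$. By Theorem \ref{thm:sup} and uniqueness in law, $\rho^{\tilde b_n}=\rho+m_n$, so that $\tilde b_n\in F$.

As $n\to\infty$, $\tilde b_n\to b^\delta$ in the weak$^*$ topology and $\|\tilde b_n-b^\delta\|_{L^2(\mu)}\to\|(1-\alpha)e\|_{L^2(\mu)}$. As $\delta\to0$, $\alpha\to0$ pointwise, so $b^\delta\to b$ in $L^2(\mu)$. A diagonal sequence in $F$ therefore converges to $b$ weakly but not in norm. This contradicts the choice of $b$.
$\Box$

\end{document}
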